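# THE WORST-CASE PRICE OF INEXACT TRAINING IN ON-POLICY LEARNING OF SEARCH OVER CONTINUOUS THOUGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer can be taught depth-first search over its own continuous thoughts by repeatedly labeling its rollouts and refitting. The known bound on the number of rounds is exponential in the parameter count. We ask how many rounds are needed when predictions are fed back unrounded and each refit may return any model with maximum training error at most $\eta$. For $L$-Lipschitz Transformers of width $p$, horizon $B$ and tolerance $\eta=L^{-s}$, we prove upper and lower bounds governed by one explicit function $\kappa_B(s)$. The upper bound assumes a stable front end, such as a quantized one. The lower bound needs spare scratch coordinates, $L$ above a fixed polynomial, and batches that contain full-length searches. It also limits every other way of collecting data for such a fitter.

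When $L$ is superpolynomial, almost all coordinates are spare, batches are not too large and $s$ stays away from the ends of $(0,B-1)$, the bounds match: the worst-case number of rounds is $L^{(1+o(1))\kappa_B(s)p}$. For long horizons, $\kappa_B(vB)\to\sum_{i\ge1}(1-iv)_+$. With polynomial norms, on noisy depth-$H$ trees with a quantized front end, the logarithm of the number of rounds is $\Theta\big(H^2\log H/(1+\log_H(1/\eta))\big)$ for tolerances between $H^{-H}$ and a small constant. In that setting the known exponent has the right order at inverse-polynomial tolerance, and polynomially many rounds take $\Theta(H\log H)$ bits of training accuracy.

## 1 INTRODUCTION

Anonymous (2026), cited below as [LETS], constructs a Transformer that runs backtracking search over continuous thoughts and compares two ways of learning it under raw feedback. Teacher forcing uses few traces, but its guarantee tolerates only training errors exponentially small in the horizon. On-policy imitation learning refits on the learner's own rollouts. It is analyzed for exact empirical risk minimization (ERM), although the proof works with a constant tolerance. Its round bound, however, is exponential in the number of parameters.

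Each guarantee thus contains an exponential, and [LETS] proves neither to be necessary. Since on-policy data is the standard remedy for compounding errors, one might hope to remove both. This leads to our question:

*If training guarantees only an error of at most $\eta$ on the collected data, how many rounds of on-policy learning are needed? Can better-chosen data reduce that cost?*

The answer depends on the fact that a Transformer rereads everything it has written. A model can store a signature in errors smaller than $\eta$, recognize it later, and respond with a slightly larger error. Data that lacks the signature does not reveal this behavior. As the errors grow, the Lipschitz bound makes the oldest parts of the signature too faint to matter. A smaller tolerance forces faster growth and so leaves fewer usable tokens. We quantify this effect and show that it accounts for the whole exponent.

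**Contributions.**

- **(C1) A round bound that improves with accuracy** (Theorem 1). For stable front ends and Lipschitz classes, the exponent is controlled by $p\,\kappa_B(s)$. The parameter count enters only as a polynomial factor.
- **(C2) A lower bound for all datasets** (Theorem 2). Using spare scratch coordinates, we construct exponentially many Transformers that each fail on every full-length search, although no labeled prefix exposes two of them.
- **(C3) The exact exponent** (Theorem 3, Corollary 4). The bounds agree to leading order for superpolynomial $L$ and mostly spare coordinates. In the environment of [LETS], with polynomial norms, their logarithms agree up to a constant factor.

**Related work.** The protocol is DAgger, which Ross et al. (2011) analyze through no-regret learning with strongly convex losses. Lavington et al. (2022) obtain constant regret without convexity in the parameters when the expert is realizable and the population objective is minimized exactly. The polynomial end of Theorem 1 is a finite-sample relative of their result. Foster et al. (2024) give interactive guarantees for finite classes using online learning algorithms, which our lower bound does not cover. Recent work identifies benefits of interaction under expert noise (Sriraman et al., 2026) and non-realizability (H. Zhang et al., 2026). We study the cost of optimization error with a noiseless, realizable expert.

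Simchowitz et al. (2025) prove exponential error compounding for non-interactive imitation in continuous control, and T. Zhang et al. (2025) avoid it in smooth systems by injecting noise into demonstrations. Theorem 4(b) of [LETS] gives one Transformer that seeds and amplifies its own error. We borrow that idea, but on-policy labels detect their example ([LETS], Remark E.9). Our examples are nonsmooth, and some of them survive any dataset below the stated size.

Disjoint ReLU bumps are a known source of exponential lower bounds (Li et al., 2022; Berner et al., 2023). Here a model must also reach its bump through its own errors while hiding every intermediate step, and this requirement produces $\kappa_B$. We also use greedy code construction (Gilbert, 1952) and a collision count in the spirit of eluder arguments (Russo & Van Roy, 2013).

## 2 SETTING

### 2.1 The search interface

We use the interface of [LETS] with fixed branching factor $C$, reward-gap threshold $t\in(0,1]$, selection budget $B_{\rm sel}$ and context bound $T=(C+2)(B_{\rm sel}+1)$. Constants may depend on $C$ and the other fixed interface bounds.

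A token has five predicted blocks: two thoughts, a node embedding $U$, a parent embedding, and a *register block* that includes scratch coordinates. It also carries a supplied one-hot position $\pi\in\mathbb R^T$. Embeddings are decoded to the nearest member of a dictionary of unit vectors whose pairwise inner products have magnitude below $1/2$. One member, $a_0$, means "absent parent" and is never a correct value of $U$.

An instance $X$ specifies a root and a front end. A rollout starts with the root's *state token* and $C$ candidate *records*. At step $k$ the model reads the prefix $E_k$ and emits a state token $F(E_k)$. This token is stored unrounded, except that its thoughts are projected onto a ball. After a selection, the front end appends $C$ records computed from the new thought. Thus $E_k$ contains exactly $k$ state tokens.

A prefix is *admitted* if the search is correct so far, has not stopped, has met no reward gap below $t$, and obeys the numerical tolerances of Definition E.7 of [LETS]. Each admitted prefix has a label $y(E)$. We call $e_k=F(E_k)-y(E_k)$ the error at step $k$. We use three facts from [LETS].

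- **(F1) Exact executor** (Theorem E.8). A Transformer $F^{\rm C}$ satisfies $F^{\rm C}=y$ on all admitted prefixes. It has width $p_0\ge T$, norms polynomial in $p_0/t$, and one attention layer with $C+2$ heads, one of them uniform. Its initial feed-forward network (FFN) and attention layer preserve $\pi$.
- **(F2) Labels and records copy** (Definitions E.1, E.7). The decoded history and the front-end outputs determine the label's register block. They also determine each of its other four blocks, either as a constant or as a copy of one earlier block. A record consists of front-end outputs, metadata and copies of fields of its state token. The root, labels and records have zero scratch.
- **(F3) Small errors are harmless** (Lemma E.10). There is a constant $\rho\in(0,1/4]$, written $\rho''$ there, with the following property. While all errors have norm below $\rho$, every decoded decision is correct, and the rollout stays admitted until it stops or meets a gap below $t$.

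We append a block $h\in\mathbb R^n$ of *spare* scratch coordinates and five working scratch coordinates, so that $p=p_0+n+5$. The executor ignores them and emits zeros there, which preserves (F1)–(F3). The *teacher* is the rollout of $F^{\rm C}$, and $\ell(X)$ is its number of admitted steps.

### 2.2 Transformer class and learning protocol

A model is *$L$-Lipschitz* if
$$\|F(E)-F(E')\|_2\le L\|E-E'\|_{2,\infty}$$
for admitted prefixes of equal length, where $\|\cdot\|_{2,\infty}$ is the largest column norm.

Let $\mathcal B_L$ be the causal class of [LETS] with token width $p$, two attention layers, $C+2$ heads and all norm bounds equal to $L$. Its ReLU FFNs have a sufficiently large constant depth and hidden width $O(p)$. Let $\mathcal F_L$ consist of its $L$-Lipschitz members.

Write $\mathcal N(\alpha)$ for the covering number of a class in the supremum norm over admitted prefixes. By Lemma C.3 and Appendix F.1 of [LETS], every member of $\mathcal B_L$ is $L^{O(1)}$-Lipschitz for $L\ge2$, and both classes satisfy
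$$\log\mathcal N(\alpha)\le D\log(1+A/\alpha),\qquad D=O(p^2),\quad A=(pL)^{O(1)}.\tag{1}$$

**Training.** An *$\eta$-fitter* is a measurable rule that maps each labeled dataset to a class member whose error has norm at most $\eta$ on every example. If the class contains $F^{\rm C}$, exact ERM is a $0$-fitter.

In each round, the protocol rolls out its current model on $N$ fresh i.i.d. instances and labels every admitted prefix. If all errors have norm below $\rho$, the batch *passes* and the model is returned. Otherwise the batch is added to the data and the fitter chooses the next model. This is the protocol of [LETS] with ERM replaced by a fitter, and we keep its measurability conventions.

Let $R^*(\eta)$ be the least $R$ such that, for every $\eta$-fitter and initial model, the protocol stops within $R$ rounds with probability at least $3/4$. For $\eta<\rho/4$, models from failed rounds are at least $3\rho/4$ apart from each other and from $F^{\rm C}$. The packing argument of [LETS], Theorem 3, therefore still gives
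$$R^*(\eta)\le\mathcal N(\rho/3).\tag{2}$$

## 3 THE EXPONENT

Suppose that the error at step $k$ has size $\eta L^{a_k}$. To produce it on one prefix while fitting another, a model needs the two prefixes to be about $\eta L^{a_k-1}$ apart. At that resolution, each coordinate of the $j$th error has about $L^{(1+a_j-a_k)_+}$ distinguishable values. This motivates the following definition.

**Definition 1 (Profiles).** For $B\ge2$ and $s>0$, a *profile* is a vector $a\in[0,s]^B$ with $a_B=s$. Set
$$\Lambda_k(a)=\sum_{j<k}(1+a_j-a_k)_+,\qquad \kappa_B(s)=\min_a\max_{k\le B}\Lambda_k(a).$$

**Proposition 1 (Shape of the exponent).**

*(a) The function $\kappa_B$ is convex and nonincreasing. It vanishes exactly when $s\ge B-1$, and it is at most $\min\{B-1,\,2B/(1+2s)\}$.*

*(b) If $0<\epsilon<1$ and $s\le(1-\epsilon)(B-1)$, then $\kappa_B(s)\ge\epsilon\max\{1,\,B/(4+8s)\}$.*

*(c) For fixed $v>0$, $\kappa_B(vB)\to\sum_{i\ge1}(1-iv)_+$ as $B\to\infty$. If $s\to\infty$ and $s=o(B)$, then $\kappa_B(s)\sim B/(2s)$.*

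The limit in (c) has a corner at every $v=1/i$. At that accuracy, the token written $i$ steps earlier stops contributing.

## 4 ON-POLICY LEARNING WITH A TOLERANCE

Say that a rollout *reaches step $k$ accurately* if $E_k$ is admitted and $\|e_j\|_2<\rho$ for all $j<k$.

**Assumption 1 (Stable front end).** There are $B\ge2$ and $\Gamma\ge1$ such that, on almost every instance:

1. no rollout reaches step $B+1$ accurately;
2. any two rollouts that reach step $k$ accurately have prefixes of equal length, with $\|E_k-E'_k\|_{2,\infty}\le\Gamma\max_{j<k}\|e_j-e'_j\|_2$.

The quantized front end of [LETS] satisfies this with $\Gamma=3B$ whenever $\ell(X)\le B$ almost surely (Lemma B.1).

**Theorem 1 (Round bound).** *Under Assumption 1, let the class contain $F^{\rm C}$, have finite covering numbers, and consist of $L$-Lipschitz models with $L\ge1$. For $0<\eta<\rho/4$ and $0<\delta<1$, put*
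$$L_+=24\Gamma L,\qquad s_+=\frac{\log(\rho/(4\eta))}{\log L_+},\qquad\beta=\log\frac{3\mathcal N(\eta/4)}{\delta}.$$
*For every $\eta$-fitter and initial model, with probability at least $1-\delta$, the protocol stops within*
$$R=\left\lceil16NB\beta\,L_+^{\,p\,\kappa_B(s_+)}\right\rceil$$
*rounds. With probability at least $1-2\delta$, it does so and returns a model whose probability of a wrong decision at an admitted step of a fresh instance is at most $\log(R/\delta)/N$.*

The bound (2) counts models. Our proof instead counts the ways in which an error sequence can first cross a profile, and shows that later rounds rarely repeat an earlier crossing on the same instance. We next ask whether so many crossings can actually occur.

## 5 ERRORS THAT HIDE FROM THE DATA

**Setting 1 (Lower bound).** Take any front end and instance law allowed in [LETS]. Fix $2\le B\le2B_{\rm sel}+1$ and $0<\eta<\rho/4$, and put $q=\mathbb P(\ell(X)\ge B)$. Let $Q=(p/t)^{c_0}$ for a sufficiently large constant $c_0\ge1$, and let $L\ge2Q$. Define
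$$L_-=L/Q,\qquad s_-=\frac{\log(1/\eta)}{\log L_-},\qquad K=\left\lceil L_-^{\,n\,\kappa_B(s_-)}/B\right\rceil-1.$$
An admitted prefix *exposes* a model if the model's error on it has norm above $\eta/8$.

**Theorem 2 (Failing models that must be exposed one at a time).** *Under Setting 1, $\mathcal F_L$ contains $F^{\rm C}$ and a family of $K$ models with the following properties.*

*(a)* Any dataset. *Each member makes a wrong decision at step $B$ on every instance with $\ell(X)\ge B$. No admitted prefix exposes two members, and no teacher prefix exposes any. Hence every dataset with fewer than $K$ non-teacher prefixes is fitted within $\eta/8$ by some member.*

*(b)* On-policy rounds. *For some $\eta$-fitter and initial model, the first $K$ batches all fail with probability at least $1-K(1-q)^N$.*

*(c)* Exact ERM under slight misspecification. *There is a Transformer $G$ whose error has norm exactly $\eta$ on every admitted prefix, so that it executes the search correctly. On the class consisting only of $G$ and the family, the conclusion of (b) holds for every exact squared-loss ERM rule started from a member of the family.*

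Part (a) does not depend on how the data were obtained. It covers noisy demonstrations, mixtures of teacher and learner steps, and adaptive queries. Part (c) shows that approximation error of size $\eta$ can have the same effect as optimization error, without adversarial tie-breaking.

Each member runs $F^{\rm C}$ and writes a private sequence of growing vectors into $h$. It continues only while uniform attention confirms that the context contains its own sequence. The sequences form a code whose words remain distinguishable at every step, at the resolution that step allows.

## 6 MATCHING BOUNDS

**Setting 2 (Sharp regime).** Consider a sequence of problems with class $\mathcal F_L$ that satisfy Assumption 1, with $q=\mathbb P(\ell(X)\ge B)>0$ for the same $B$. Suppose that
$$n/p\to1,\qquad\log(p\Gamma/t)=o(\log L),\qquad N\ge\frac{2pB\log L}{q},\qquad\log N=o(p\log L).$$

**Theorem 3 (Exact exponent).** *Under Setting 2, fix $0<\epsilon<1$ and let $\eta=L^{-s}$ with $\epsilon\le s\le(1-\epsilon)(B-1)$. Then*
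$$\log R^*(\eta)=(1+o(1))\,\kappa_B(s)\,p\log L.$$
*In particular, if $s\to\infty$ and $s=o(B)$, then*
$$\log R^*(\eta)\cdot\log(1/\eta)\sim\tfrac12\,pB\log^2L.$$

In the last regime, doubling the number of accurate digits takes the square root of the number of rounds. The protocol uses at most $NB$ labels per round if we take $B$ to be the step bound, and at most $NT$ in any case. By Theorem 2(a), no method of choosing data for a worst-case $\eta$-fitter achieves a smaller exponent. Moreover, every tolerance in the theorem's range costs at least $L^{(\epsilon-o(1))p}$ labels. Avoiding this cost requires $\eta\le L^{-(1-o(1))(B-1)}$, the same leading-order scale that suffices for teacher forcing over $B$ steps in [LETS].

For polynomial norms, we obtain the order of the exponent.

**Corollary 4 (Noisy trees).** *Take the depth-$H$ environment and quantized front end of [LETS], with $B_{\rm sel}=5H$, $t=H^{-2}$, $n=p_0=\Theta(H)$ and $N=H^3$. Use the class $\mathcal B_L$ with $L=Q^2=H^{O(1)}$. For large $H$, uniformly over $H^{-H}\le\eta\le\rho/8$,*
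$$\log R^*(\eta)=\Theta\!\left(\frac{H^2\log H}{1+\log_H(1/\eta)}\right).$$
*There is also a constant $c_1$ such that $R^*(\eta)\le H^{O(1)}$ for $0\le\eta\le H^{-c_1H}$.*

For this class, (2) gives $\log R^*=O(H^2\log H)$. That bound has the right order at every inverse-polynomial tolerance, including its logarithmic factor. It is far from tight for exact ERM in this environment.

## 7 CONCLUSION AND LIMITATIONS

**Conclusion.** With raw feedback and a stable front end, training accuracy and on-policy data can be exchanged at a rate given by $\kappa_B$. The exponent measures how much of its own error history a Lipschitz model can still read while amplifying those errors.

**Limitations.** The lower bounds concern worst-case fitters, or exact ERM on a specially chosen class. We do not show that gradient descent finds the failing models. They use ReLU kinks and noiseless raw feedback, and the full write-back of [LETS] erases their signatures. The upper bound requires stability and a bound on the maximum training error, which is stronger than a bound on the average. The leading constant is established only in Setting 2.

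## GUIDE TO THE APPENDICES

Appendix A proves Proposition 1 and shows that one profile serves both bounds. Appendix B proves Theorem 1, and Appendix C proves Theorem 2. Appendix D combines them to prove Theorem 3 and Corollary 4.

## A PROFILES

Call step $k$ *active* in a profile $a$ if $a_k>0$. Step $B$ is always active.

**Lemma A.1 (Comparison).** *If a profile $b$ has $\Lambda_k(b)\ge x$ at every active step, then $\kappa_B(s)\ge x$.*

*Proof.* Let $a$ be any profile. Take the first $k$ with $b_k>0$ and $b_k\ge a_k$, which exists because $k=B$ qualifies. For $j<k$, either $b_j=0$ or $b_j<a_j$, so $a_j\ge b_j$. Hence $a_j-a_k\ge b_j-b_k$ for all $j<k$, and $\Lambda_k(a)\ge\Lambda_k(b)\ge x$. ∎

**Lemma A.2 (Balanced profile).** *For $0<s<B-1$, some profile has $\Lambda_k=\kappa_B(s)$ at every active step.*

*Proof.* For $x\in[0,B-1]$, set $a_1=0$ and
$$a_k=\max\Big\{0,\ \max_{\emptyset\ne J\subseteq\{1,\dots,k-1\}}\frac{\sum_{j\in J}(1+a_j)-x}{|J|}\Big\}.$$
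The sequence is nondecreasing in $k$, and each term is continuous in $x$. We have $\Lambda_k(a)=\max_J\sum_{j\in J}(1+a_j-a_k)$, with the empty set allowed. Thus $\Lambda_k(a)\le x$, with equality if $a_k>0$.

At $x=0$ the recursion gives $a_B=B-1$, and at $x=B-1$ it gives $a_B=0$. Choose $x$ with $a_B=s$. Then $\kappa_B(s)\le x$ by definition, and $\kappa_B(s)\ge x$ by Lemma A.1. ∎

**Proof of Proposition 1.** The constraints on $(a,s)$ and the objective are jointly convex, so $\kappa_B$ is convex. For $1\le m\le B-1$,
$$\sum_{i=1}^m\Big(1-\frac{is}{B-m}\Big)_+\le\kappa_B(s)\le\sum_{i=1}^{B-1}\Big(1-\frac{is}{B-1}\Big)_+.\tag{3}$$
The upper bound uses $a_k=s(k-1)/(B-1)$. The lower bound applies Lemma A.1 to $b_k=s(k-m)_+/(B-m)$. Each active step of this profile has at least $m$ predecessors, and $b_{k-i}\ge b_k-is/(B-m)$. Comparison with an integral also gives
$$\frac1{2v}-1\le\sum_{i\ge1}(1-iv)_+\le\frac1{2v}\qquad(v>0).\tag{4}$$

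(a) By (3) with $m=1$, $\kappa_B$ vanishes exactly for $s\ge B-1$. Being convex and nonnegative, it is therefore nonincreasing. By (3) and (4), it is at most $\min\{B-1,B/(2s)\}\le2B/(1+2s)$.

(b) Taking $m=1$ gives $\kappa_B(s)\ge\epsilon$, which suffices if $B<1+2s$. Otherwise take $m=\lfloor B/(1+2s)\rfloor$. Each summand on the left of (3) is then at least $1/2$, so $\kappa_B(s)\ge m/2\ge B/(4+8s)$.

(c) For the first limit, use (3) with $m=\lceil1/v\rceil$. For the second, take $m=\lceil B/s\rceil=o(B)$. The left sum in (3) then contains all positive terms of the infinite series, and (4) applies to both sides. ∎

## B THE UPPER BOUND

**Lemma B.1 (Locally constant front ends are stable).** *Suppose that $\ell(X)\le B$ almost surely, and that at each teacher visit the front end gives the same output for all thoughts within $\rho$ of the teacher's. Then Assumption 1 holds with $\Gamma=3B$.*

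*Proof.* We first show by induction that a rollout reaching step $k$ accurately has the teacher's decoded history and front-end outputs. Its decisions are correct by (F3). At a selection, the label's thought is the selected record's thought, which is the teacher's. Projection is nonexpansive, so the stored thought is within $\rho$ of it. The next front-end outputs therefore agree. Stops and reward gaps agree as well, so $k\le\ell(X)\le B$.

Now compare two such rollouts. By (F2), they use the same constants and the same copying pattern. A copy preserves a block difference, projection does not increase it, and emission $j$ adds at most $\|e_j-e'_j\|_2$. Each of the five blocks in any column therefore differs by at most $\sum_{j<k}\|e_j-e'_j\|_2$. The columns differ by at most $\sqrt5$ times this sum. ∎

The quantized front end of [LETS] is constant within distance $1/2$ of every node embedding. Its teacher's thoughts are node embeddings, so the lemma applies.

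### B.1 Crossing types

Take a profile attaining $\kappa_B(s_+)$ and put $\theta_k=4\eta L_+^{a_k}\in[4\eta,\rho]$. For each $j<k$, partition the ball of radius $\theta_j$ in $\mathbb R^p$ into Borel cells of diameter at most $d_k=\theta_k/(4\Gamma L)$.

One cell suffices if $2\theta_j\le d_k$. Otherwise the volumetric bound gives at most $(1+4\theta_j/d_k)^p\le(6\theta_j/d_k)^p$ cells. In both cases the count is at most $L_+^{p(1+a_j-a_k)_+}$.

A rollout *crosses* at the first admitted step $k\le B$ with $\|e_k\|_2\ge\theta_k$. Its *type* consists of $k$ and the cells containing $e_1,\dots,e_{k-1}$. The number of types is at most
$$M=B\,L_+^{p\kappa_B(s_+)}.$$
By Assumption 1, a first error of norm at least $\rho$ occurs by step $B$. Every rollout that fails the batch test therefore crosses.

**Lemma B.2 (Equal types reveal an error).** *If $F$ and $F'$ cross with the same type on $X$, then $F$ has an error of norm at least $2\eta$ on an admitted prefix of the rollout of $F'$ on $X$.*

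*Proof.* Both rollouts reach the crossing step $k$ accurately, so $\|E_k-E'_k\|_{2,\infty}\le\Gamma d_k=\theta_k/(4L)$. By (F1), $F-y=F-F^{\rm C}$ is $2L$-Lipschitz. Hence
$$\|F(E'_k)-y(E'_k)\|_2\ge\theta_k-\theta_k/2\ge2\eta.\qquad∎$$

### B.2 Proof of Theorem 1

Let $F^{(r)}$ be the model in round $r$. For the analysis, continue drawing batches after the protocol stops, using $F^{(r)}=F^{\rm C}$. Every $F^{(r)}$ then fits all earlier batches within $\eta$.

*Collisions are rare.* Fix an $\eta/4$-cover $\mathcal G$ of minimum size. For $G\in\mathcal G$, call $X$ a *round-$r$ witness* if $G$ has an error of norm at least $7\eta/4$ on an admitted prefix generated by $F^{(r)}$ on $X$. Let $\alpha_r(G)$ be the probability of such an instance. It is determined before batch $r$ is drawn.

Let $I_r(G)$ indicate that no batch $i\le r$ contains a round-$i$ witness. Since $(1-\alpha)^N\le e^{-N\alpha}$, the process
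$$I_r(G)\exp\Big(N\sum_{i\le r}\alpha_i(G)\Big)$$
is a nonnegative supermartingale starting at one. By the maximal inequality and a union bound, with probability at least $1-\delta/3$ it stays below $e^\beta$ for all $G$ and $r$. Work on this event.

Choose $G_r\in\mathcal G$ within $\eta/4$ of $F^{(r)}$. Its errors on earlier batches have norm at most $5\eta/4$, so $I_{r-1}(G_r)=1$. By Lemma B.2, an instance on which $F^{(i)}$ and $F^{(r)}$ have the same type is a round-$i$ witness for $G_r$. Therefore
$$\sum_{i<r}\mathbb P_X\big(F^{(i)}\text{ and }F^{(r)}\text{ cross with the same type}\big)\le\beta/N.\tag{5}$$

*Crossings are rare.* Let $m(X)$ count the rounds $r\le R$ whose model crosses on $X$, and put $\bar m=\mathbb E_Xm(X)$. By Cauchy–Schwarz, at least $(m^2/M-m)/2$ pairs of these rounds share a type. Summing (5) over $r$ and applying Jensen's inequality gives
$$\bar m^2/M-\bar m\le2R\beta/N.$$
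Since $R\ge16NM\beta$ and $\beta\ge1$,
$$N\bar m\le NM+\sqrt{2NM\beta R}\le R/16+R/\sqrt8.\tag{6}$$

*Some batch passes.* Let $q_r$ be the crossing probability of $F^{(r)}$, so that $\bar m=\sum_{r\le R}q_r$. Let $Y_r$ indicate that batch $r$ fails. Given the past, $\mathbb E\,2^{Y_r}\le1+Nq_r\le e^{Nq_r}$. Hence, unconditionally,
$$\mathbb E\big[2^{\sum_{r\le R}Y_r}e^{-N\bar m}\big]\le1.$$
By Markov's inequality, with probability at least $1-\delta/3$,
$$(\log2)\sum_{r\le R}Y_r\le N\bar m+\log(3/\delta).$$
By (6) and $\log(3/\delta)\le\beta\le R/16$, the right side is below $R/2<R\log2$. So some batch among the first $R$ passes.

*The returned model is accurate.* This is the certification argument of [LETS]. Suppose that a model makes an error of norm at least $\rho$ with probability above $\log(R/\delta)/N$. Given the past, it passes its batch with probability at most $\delta/R$. A union bound over $R$ rounds and (F3) complete the proof. ∎

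## C THE LOWER BOUND

We use Setting 1. The executor belongs to $\mathcal F_L$ for large $c_0$, after padding with a zero attention layer and an identity FFN. If $K=0$, the claims about the family are vacuous, so assume $K\ge1$. Then $s_-<B-1$. Take the profile of Lemma A.2 at $s_-$ and put
$$\theta_k=\eta L_-^{a_k},\qquad\lambda=8\sqrt n\,L_-/\rho.$$
Thus $\theta_k\le\theta_B=1$, and $\theta_k=\eta$ at inactive steps.

### C.1 A code that is distinguishable at every active step

A *word* is a sequence $w=(w_1,\dots,w_{B-1})$ with $w_j\in[0,\rho\theta_j/(2\sqrt n)]^n$. In particular, $\|w_j\|_2\le\rho\theta_j/2$. Two words *conflict* if, for some active $k$,
$$\|w_j-w'_j\|_\infty<2\theta_k/\lambda\qquad\text{for all }j<k.$$

**Lemma C.1.** *There are $K+1$ pairwise nonconflicting words, one of which is zero.*

*Proof.* Fix $w$ and an active $k$, and draw $w'$ uniformly. A given coordinate of $w'_j$ satisfies the displayed condition with probability at most
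$$\min\Big\{1,\frac{4\theta_k/\lambda}{\rho\theta_j/(2\sqrt n)}\Big\}=L_-^{-(1+a_j-a_k)_+}.$$
By independence, a conflict at $k$ has probability at most $L_-^{-n\Lambda_k(a)}=L_-^{-n\kappa_B(s_-)}$. Each word thus conflicts with at most a fraction $\zeta=BL_-^{-n\kappa_B(s_-)}$ of all words.

Start from zero and add words greedily. After $r$ choices, another is available whenever $r\zeta<1$. This yields $\lceil1/\zeta\rceil=K+1$ words. ∎

Let $W$ be the set of the $K$ nonzero words.

### C.2 The Transformer for a word

Write $\sigma$ for the coordinatewise ReLU. For an admitted prefix $E$ at step $k\le B$, let $h_j$ be the spare block of its $j$th emitted token, and let $|E|\le T$ be its length. Define
$$\Delta_w(E)=\frac T{|E|}\sum_{j<k}\|h_j-w_j\|_1.$$

**Lemma C.2.** *For each word $w$, there is $F_w\in\mathcal F_L$ whose error on an admitted prefix at step $k$ is*

- *$\sigma(w_k-\lambda\Delta_w(E)\mathbf 1)$ in the block $h$, if $k<B$;*
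- *$3\sigma(1-\lambda\Delta_w(E))\,a_0$ in the block $U$, if $k=B$;*

*and zero in all other blocks and at all later steps.*

*Proof.* Run $F^{\rm C}$ on the original coordinates, using the first attention layer and its two adjacent FFNs. Carry its output through the remaining layers with $x=\sigma(x)-\sigma(-x)$. In parallel, use the five working coordinates $u,f,g,\mu,\bar\mu$ as follows.

*Initial FFN.* Keep $h$ and clear $f,g,\mu,\bar\mu$. The register block has a phase coordinate $\phi_1$, which is zero on records and within $1/4$ of one on the state tokens of an admitted prefix ([LETS], Definitions E.1 and E.7). Set
$$u=\sigma(2\phi_1-\tfrac12)-\sigma(2\phi_1-\tfrac32).$$
This is exactly the indicator of a state token.

*First attention layer.* Let the executor's uniform head also write the causal average of $u$ into $f$.

*Middle FFN.* Since $f\in[0,1]$ and $\pi$ is one-hot,
$$g=\sum_{i=1}^Ti\,\sigma(f+\pi_i-1)$$
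is the number of state tokens up to the current column. For $1\le k\le B$, the expression
$$\omega_k=\sigma(g-k+1)-2\sigma(g-k)+\sigma(g-k-1)$$
equals $\mathbf 1\{g=k\}$. Store $g$ and
$$\mu=\Big\|h-\sum_{k=2}^B\sigma(\omega_k+u-1)\,w_{k-1}\Big\|_1.$$
The root and all records have $\mu=0$. The token emitted at step $j<B$ has $g=j+1$, and therefore $\mu=\|h_j-w_j\|_1$.

*Second attention layer.* One uniform head writes the causal average of $\mu$ into $\bar\mu$. The other heads have zero value matrices. In the last column at step $k\le B$, we have $g=k$ and $T\bar\mu=\Delta_w(E)$.

*Final FFN.* Recompute the $\omega_k$ from $g$. Output
$$h=\sigma\Big(\sum_{k<B}\omega_kw_k-\lambda T\bar\mu\mathbf 1\Big),$$
add $3\sigma(\omega_B-\lambda T\bar\mu)a_0$ to the executor's $U$, and clear the working coordinates. Because $\bar\mu\ge0$, this gives the stated errors, including zero error after step $B$.

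*Resources.* Since $B\le T\le p$, the added stages have constant depth and $O(p)$ hidden units. Their weights and biases have norms $p^{O(1)}$, apart from one multiplication by $\lambda T$. Each added FFN map vanishes at zero, so its Lipschitz constant also bounds the linear growth constant required in [LETS]. Uniform averaging is nonexpansive in $\|\cdot\|_{2,\infty}$. The executor has norms and Lipschitz constant $(p/t)^{O(1)}$.

All norms of $F_w$, and its Lipschitz constant, are therefore at most $\lambda(p/t)^{O(1)}$. For large $c_0$, this is at most $QL_-=L$. ∎

### C.3 Proof of Theorem 2

*Failure.* We follow the rollout of $F_w$ by induction. If $h_j=w_j$ for all $j<k<B$, then $\Delta_w=0$ and the model emits $h_k=w_k$. This error has norm below $\rho$, and all original coordinates equal the teacher's. If $\ell(X)\ge B$, the rollout therefore reaches an admitted step $B$ with $\Delta_w=0$.

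There it emits $U=U^*+3a_0$, where $U^*\ne a_0$ is the correct dictionary vector. Its inner product with $a_0$ exceeds $5/2$, while its inner product with every other dictionary vector is below $5/2$. It decodes to $a_0$, which is wrong. The error has norm $3$, so the batch fails.

*Exposure.* For $w\in W\cup\{0\}$, let $\mathcal U_w$ be the set of admitted prefixes at an active step $k$ that satisfy
$$\|h_j-w_j\|_\infty<\theta_k/\lambda\qquad\text{for all }j<k.$$
These sets are pairwise disjoint, by the triangle inequality and Lemma C.1.

At an inactive step, the error of $F_w$ has norm at most $\rho\eta/2\le\eta/8$. At an active step $k$, a nonzero error requires $\lambda\Delta_w(E)<\theta_k$, which implies $E\in\mathcal U_w$. After step $B$ the error is zero. So only prefixes in $\mathcal U_w$ expose $F_w$.

Teacher prefixes at active steps lie in $\mathcal U_0$ and hence expose no member. This proves (a). Similarly, the active-step prefixes generated by $F_w$ lie in $\mathcal U_w$, so its rollouts expose no other member.

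*Part (b).* Order $W$. Let the fitter return the first $F_w$ that fits the data within $\eta$, or $F^{\rm C}$ if there is none. Start from a member of the family. After $r<K$ rounds that used members, some member is still unused, and it fits all collected data. Every round up to $K$ that is reached therefore uses a member. Its batch passes only if all $N$ instances have $\ell(X)<B$. A union bound proves (b).

*Part (c).* Every label has a coordinate $\iota=1$. Obtain $G$ from $F^{\rm C}$ by writing $\eta$ times this output coordinate into the first coordinate of $h$. Its error always has norm $\eta<\rho$, so (F3) makes it correct. While an unused member remains, that member has strictly smaller squared loss than $G$ on every collected example. No exact ERM can choose $G$, and the argument for (b) applies. ∎

## D COMBINING THE BOUNDS

**Proof of Theorem 3.** In Setting 2 we have $L\to\infty$, $\log L_\pm\sim\log L$ and $s_\pm\sim s$. The hypotheses of Theorems 1 and 2 thus hold eventually.

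We first compare the exponents. Since $\kappa_B$ is convex, nonnegative and nonincreasing, its slopes on $[s/2,\infty)$ have magnitude at most $4\kappa_B(s/4)/s$. Proposition 1 gives $\kappa_B(s/4)\le(32/\epsilon)\kappa_B(s)$. Therefore
$$|\kappa_B(s_\pm)-\kappa_B(s)|\le\frac{128}{\epsilon}\,\frac{|s_\pm-s|}{s}\,\kappa_B(s)=o(\kappa_B(s)).$$

For the upper bound, apply Theorem 1 with $\delta=1/4$. By (1) and $s\le B\le p$, we have $\log\beta=O(\log p+\log\log L)$. Hence $\log(NB\beta)=o(p\log L)$, which is negligible because $\kappa_B(s)\ge\epsilon$.

For the lower bound, $K\le L^{pB}$, so $K(1-q)^N\le L^{-pB}\to0$. Theorem 2(b) gives
$$R^*(\eta)\ge K+1\ge L_-^{n\kappa_B(s_-)}/B.$$
Since $n\sim p$, the logarithms of the two bounds agree to leading order. The last assertion follows from Proposition 1(c). ∎

**Proof of Corollary 4.** For the upper bound, every search has at most $B=10H+1$ steps, and Lemma B.1 applies. All members of $\mathcal B_L$ are $H^{O(1)}$-Lipschitz, so Theorem 1 applies with $\log L_+=\Theta(\log H)$. By Proposition 1(a) and (1),
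$$\log R^*(\eta)=O\!\left(\frac{H^2\log H}{1+\log_H(1/\eta)}\right)+O(\log H).$$
The first term dominates for $\eta\ge H^{-H}$.

For the lower bound, apply Theorem 2 with $B=H$ inside $\mathcal F_L\subseteq\mathcal B_L$. The teacher begins with $H$ selections. All their gaps are at least $t$ with probability at least $1-CHt/2$ ([LETS], Corollary F.9), so $q\ge1/2$ for large $H$.

Here $L_-=Q\ge H^3$, and hence $s_-\le H/3\le(H-1)/2$. Also $\log(K+1)=O(H^2\log H)$, so $K(1-q)^N\to0$. Proposition 1(b) with $\epsilon=1/2$ now gives
$$\log R^*(\eta)\ge\frac{nH\log Q}{8(1+2s_-)}-\log H,$$
which has the required order.

Finally, return to $B=10H+1$ and set $\eta_0=(\rho/4)L_+^{-(B-1)}=H^{-\Theta(H)}$. At this tolerance $\kappa_B(s_+)=0$ and $\beta=H^{O(1)}$, so Theorem 1 gives polynomially many rounds. Every $\eta$-fitter with $\eta\le\eta_0$ is also an $\eta_0$-fitter, which proves the last assertion. ∎
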